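# A Criss-Cross Algorithm with $O(1.88^n)$ Pivots for Linear Complementarity Problems with Sufficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear complementarity problems with sufficient matrices, the criss-cross method is finite under every **s**-monotone index selection rule. The standard rules of this class, with ties broken by the smallest index, can need $2^n-1$ pivots on a problem of order $n$. We give a deterministic index selection rule that needs fewer than $\frac87\lambda^n$ pivots, where $\lambda=2\cos(\pi/9)<1.88$. The bound holds for every sufficient matrix, every right-hand side and every complementary starting basis, with no nondegeneracy assumption. The rule makes only the usual diagonal and exchange pivots, reads only signs in the current tableau, and uses polynomial time per pivot and polynomial memory.

For arbitrary rational data, the same number of pivots yields a solution, a solution of the dual problem, or a polynomial size certificate that the matrix is not sufficient. These are bounds for the criss-cross method. They do not improve on algorithms that may jump between distant bases.

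Mathematics Subject Classification: **90C33, 90C49.**

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $\mathbf u,\mathbf v\in\mathbb R^n$ with

$$-M\mathbf u+\mathbf v=\mathbf q,\qquad \mathbf u\,\mathbf v=\mathbf 0,\qquad \mathbf u,\mathbf v\ge\mathbf 0, \tag{1}$$

where $\mathbf u\,\mathbf v$ is the componentwise product.

The criss-cross method moves between complementary bases, each time pivoting on an infeasible row. Its usual setting is the class of sufficient matrices of Cottle, Pang and Venkateswaran [3], which contains the $P$-matrices and the positive semidefinite matrices. Finiteness of the minimal index rule on this class is due to Fukuda and Terlaky [10] and to den Hertog, Roos and Terlaky [13]. Fukuda, Namiki and Tamura [9] gave a version in the form of an existentially polynomial (EP) theorem. It accepts any rational matrix and may return a proof that the matrix is not sufficient.

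Later work enlarged the supply of finite rules. The last-in-first-out (LIFO) and most-often-selected-variable (MOSV) rules were treated in [1] for bisymmetric matrices and in [4] for sufficient matrices. Csizmadia, Illés and Nagy [5] proved finiteness, and the EP version, for all **s**-monotone rules.

These results exclude cycling, but they do not bound the number of pivots below the number of complementary bases, which can be $2^n$. The minimal index rule visits all of them on Murty's example [15]. Fukuda, Lüthi and Namiki [8] showed that short pivot sequences exist under nondegeneracy, but their construction uses the final basis.

More is known for other algorithms. For a $P$-matrix, the signs of the basic solutions define a unique sink orientation of the $n$-cube, and a criss-cross run is a directed path in it [16, 7]. Szabó and Welzl [17] find the sink deterministically by evaluating $O(1.61^n)$ vertices. A recent account [2] lists this as the best deterministic bound. Their algorithm jumps between vertices, so it is not a criss-cross method. Subexponential randomized path following is available for acyclic orientations [11], but the orientations of $P$-matrix problems can contain cycles [16]. Interior point methods depend polynomially on the handicap of $M$ or on a rescaled version of it [6, 14], and these parameters can be exponentially large.

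In this paper we replace finiteness by a bound exponentially smaller than $2^n$. **For sufficient $M$, our rule stops after fewer than $\frac87\lambda^n$ pivots, where $\lambda=2\cos(\pi/9)=1.879\ldots$** (Theorem 1). The EP version obeys the same bound (Theorem 2). To our knowledge, no bound $O(c^n)$ with $c<2$ has been published for a criss-cross rule that reads only signs and uses polynomial time per pivot, even for $P$-matrices. We do not obtain a subexponential bound, and our base is larger than that of [17].

Two ingredients come from earlier work.

- Our recursion follows the product algorithm of [17], which settles two indices with three recursive calls by starting at two opposite corners of a square.
- Lemma 4.1 is the orthogonality argument of [10, 13], arranged to resemble the outmap condition of [17]. Assigning cube vertices to singular bases is close in spirit to the perturbation used by Gärtner and Schurr [12].

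The obstacle is that a criss-cross method may be unable to pivot to the opposite corner. The new step is a smaller recursive call, made halfway there. It either opens the way or leaves at most one index unsettled.

We write $\mathcal N=\{1,\dots,n\}$ and use $\triangle$ for symmetric difference. A complementary basis is identified with the set $\mathcal B\subseteq\mathcal N$ of indices $i$ for which $u_i$ is basic. The basis $\mathcal B=\emptyset$ always exists.

Section 2 recalls sufficient matrices, and Section 3 describes a criss-cross run as a walk on the cube. Section 4 states and analyses the rule. Section 5 treats arbitrary matrices, and Section 6 compares the rule with those of [5].

## 2 Linear complementarity problems and sufficient matrices

**Definition 2.1** [3] The matrix $M$ is *column sufficient* if $\mathbf x\,(M\mathbf x)\le\mathbf 0$ implies $\mathbf x\,(M\mathbf x)=\mathbf 0$. It is *sufficient* if both $M$ and $M^T$ are column sufficient.

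As in [9], consider the orthogonal subspaces

$$V=\{(\mathbf u,\mathbf v): -M\mathbf u+\mathbf v=\mathbf 0\},\qquad V^\perp=\{(\mathbf x,\mathbf y):\mathbf x+M^T\mathbf y=\mathbf 0\}.$$

The second is the row space of $(-M\ \ I)$. For a vector in $\mathbb R^{2n}$, the $j$th *pair product* is the product of its entries at $u_j$ and $v_j$. By a *certificate* we mean either of the following:

- a vector of $V$ whose pair products are all nonpositive and not all zero;
- a vector of $V^\perp$ whose pair products are all nonnegative and not all zero.

By Definition 2.1, a certificate exists exactly when $M$ is not sufficient.

Fix a complementary basis $\mathcal B$. Let $w_j$ be the basic and $z_j$ the nonbasic member of the pair $(u_j,v_j)$. The equations of (1) take the form

$$w_i=\bar q_i+\sum_{j\in\mathcal N}\bar m_{ij}z_j\qquad(i\in\mathcal N). \tag{2}$$

Thus $\bar M=M$ for $\mathcal B=\emptyset$, and the short pivot tableau of [5] is $-\bar M$. Let $\mathbf r^i\in\mathbb R^{2n}$ have entry $1$ at $w_i$, entry $-\bar m_{ij}$ at each $z_j$, and zeros elsewhere. Row $i$ of (2) is a linear combination of the original equations. Hence $\mathbf r^i\in V^\perp$, and

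$$(\mathbf r^i)^T(\mathbf u,\mathbf v)=\bar q_i\quad\text{whenever } -M\mathbf u+\mathbf v=\mathbf q. \tag{3}$$

An iteration of the criss-cross method selects a row $k$ with $\bar q_k<0$.

- If $\bar m_{kk}>0$, a *diagonal pivot* leads to the basis $\mathcal B\triangle\{k\}$.
- If $\bar m_{kk}=0$, an index $l$ with $\bar m_{kl}>0$ is selected, and an *exchange pivot* leads to $\mathcal B\triangle\{k,l\}$. This step uses $\bar m_{lk}<0$.

We count an exchange pivot as two pivots. The signs required here are guaranteed by the following known fact (see [13, 9]). We include the proof because the explicit certificates are needed later.

**Lemma 2.1** *A certificate can be read from (2) in each of the following cases:*

*(a) $\bar m_{kk}<0$;*

*(b) $\bar m_{kk}=0$, $\bar m_{kl}>0$ and $\bar m_{lk}\ge0$.*

**Proof.** (a) Take the vector of $V$ with $\mathbf z=\mathbf e_k$ and $\mathbf w=\bar M\mathbf e_k$. Its only nonzero pair product is $\bar m_{kk}$.

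(b) Put $\tau=(1+|\bar m_{ll}|)/\bar m_{kl}$ and take $\mathbf r^l-\tau\mathbf r^k\in V^\perp$. Its $k$th pair product is $\tau\bar m_{lk}\ge0$, and its $l$th is $\tau\bar m_{kl}-\bar m_{ll}\ge1$. All other pair products vanish. ■

The dual of (1), introduced in [10], asks for $\mathbf x,\mathbf y\in\mathbb R^n$ with

$$\mathbf x+M^T\mathbf y=\mathbf 0,\qquad \mathbf q^T\mathbf y=-1,\qquad \mathbf x\,\mathbf y=\mathbf 0,\qquad \mathbf x,\mathbf y\ge\mathbf 0. \tag{4}$$

For any $M$, a solution of (4) shows that (1) has none, since otherwise $0\le\mathbf x^T\mathbf u+\mathbf y^T\mathbf v=\mathbf q^T\mathbf y=-1$.

## 3 Witnesses and moves

An exchange pivot changes two indices at once. We split it into two steps, so that every step changes exactly one index.

**Definition 3.1** A *witness* $W$ has a *position* $\mathcal X(W)\subseteq\mathcal N$ and a *vector* in $\mathbb R^{2n}$. There are two kinds.

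- A *primal witness* is a complementary basis $\mathcal B$. Its position is $\mathcal B$, and its vector is the basic solution.
- A *dual witness* is a pair $(\mathcal B,k)$ with $\bar q_k<0$ and $\bar m_{kk}=0$ at the complementary basis $\mathcal B$. Its position is $\mathcal B\triangle\{k\}$, and its vector is $\mathbf r^k$.

In each pair $(u_j,v_j)$, the vector of a witness can be nonzero only at one variable, which we call the *carrier* of $j$:

| | $j\in\mathcal X(W)$ | $j\notin\mathcal X(W)$ |
|---|---|---|
| primal witness | $u_j$ | $v_j$ |
| dual witness | $v_j$ | $u_j$ |

For a dual witness, the carrier of $j\ne k$ is $z_j$. The carrier of $k$ is $w_k$, because $\bar m_{kk}=0$. This is why the position differs from $\mathcal B$ at $k$.

Let $\sigma_j(W)$ be the entry of the vector at the carrier of $j$. The *outgoing indices* of $W$ are

$$\mathcal O(W)=\{j:\sigma_j(W)<0\}.$$

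So $\mathcal O(W)=\{j:\bar q_j<0\}$ for a primal witness, and $\mathcal O(W)=\{j:\bar m_{kj}>0\}$ for a dual witness $(\mathcal B,k)$.

**Lemma 3.1** *Let $\mathcal O(W)=\emptyset$. If $W$ is primal, its vector solves (1). If $W=(\mathcal B,k)$ is dual, then $\mathbf r^k/|\bar q_k|$ solves (4).*

**Proof.** In both cases the vector is nonnegative and its pair products vanish. This proves the first claim. For the second, write $\mathbf r^k=(\mathbf x,\mathbf y)\in V^\perp$. Applying (3) to $(\mathbf 0,\mathbf q)$ gives $\mathbf q^T\mathbf y=\bar q_k<0$. ■

**Definition 3.2** For $j\in\mathcal O(W)$, the operation Move($j$) changes the current witness $W$ as follows.

1. Let $W=\mathcal B$ be primal. If $\bar m_{jj}>0$, make the diagonal pivot and pass to the primal witness $\mathcal B\triangle\{j\}$. If $\bar m_{jj}=0$, pass to the dual witness $(\mathcal B,j)$ without pivoting.
2. Let $W=(\mathcal B,k)$ be dual. If $\bar m_{jk}<0$, make the exchange pivot on $k$ and $j$, and pass to the primal witness $\mathcal B\triangle\{k,j\}$.
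3. In all remaining cases, stop with the certificate of Lemma 2.1.

The next lemma is immediate from the definition.

**Lemma 3.2** *If Move($j$) does not stop, it replaces the position $\mathcal X$ by $\mathcal X\triangle\{j\}$. A sequence of moves from a primal witness is a run of the criss-cross method, in which a diagonal pivot takes one move and an exchange pivot takes two. In particular, the number of pivots is at most the number of moves.*

## 4 The criss-cross method

The algorithm is given in Figure 1. The current witness $W$ is a global variable, and $\mathcal O$ always means $\mathcal O(W)$. The task of Solve($\mathcal S$) is to reach a witness with no outgoing index in $\mathcal S$, while moving only indices of $\mathcal S$. The tests never stop the algorithm when $M$ is sufficient; they are included for Section 5.

```
Main:  W := the primal witness of the starting basis
       Solve(N);  output the solution given by Lemma 3.1

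Test(W', J):
       if J ⊆ O(W') ∩ O, stop with the certificate of Lemma 4.1

Close(S):                          (called only if |O ∩ S| ≤ 1)
       if O ∩ S = {j}:
           W' := W;  Move(j);  Solve(S \ {j});  Test(W', {j})

Solve(S):
   1.  if |O ∩ S| ≤ 1:  Close(S);  return
   2.  choose distinct a, b in S;  R := S \ {a, b}
       Solve(R);  W0 := W
       if |O ∩ S| ≤ 1:  Close(S);  return
   3.  choose E ⊆ R with |E| = min(1, |R|)
       Move(a);  Solve(R \ E);  Test(W0, {a})
       if b ∉ O:  Close(S);  return
   4.  Move(b);  Solve(R);  Test(W0, {a, b})
       if O ∩ S = ∅:  return
   5.  let O ∩ S = {g}, and let h be the other one of a, b
       W' := W;  Move(g);  Solve(R);  Test(W', {g});  Test(W0, {h})
```

Figure 1: The criss-cross algorithm. All variables except $W$ and $\mathcal O$ are local.

The choices of $a$, $b$ and $\mathcal E$ are arbitrary and may differ from call to call. Taking the smallest available indices gives one deterministic rule.

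Step 3 is the source of the saving. After Move($a$), we would like to move $b$ as well, but $b$ may no longer be outgoing. Solving $\mathcal R$ in full at this point would allow four calls of order $|\mathcal S|-2$, and hence $2^n$ pivots. Step 3 leaves one index of $\mathcal R$ unsolved. If $b$ is then outgoing, we reach the opposite corner. If it is not, at most one index of $\mathcal S$ is still outgoing.

### 4.1 Auxiliary lemmas

The first lemma is the only relation between different tableaux that we need.

**Lemma 4.1** *Let $W,W'$ be witnesses, and let $\mathcal J,\mathcal C\subseteq\mathcal N$ be disjoint with $\mathcal J\ne\emptyset$. Assume that*

$$\mathcal J\subseteq\mathcal X(W)\triangle\mathcal X(W')\subseteq\mathcal J\cup\mathcal C,\qquad \mathcal C\cap\big(\mathcal O(W)\cup\mathcal O(W')\big)=\emptyset. \tag{5}$$

*If $\mathcal J\subseteq\mathcal O(W)\cap\mathcal O(W')$, then $W$ and $W'$ are of the same kind. The difference of their vectors is a certificate if they are primal, and the sum is a certificate if they are dual.*

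**Proof.** Put $\mathcal D=\mathcal X(W)\triangle\mathcal X(W')$ and $\pi_j=\sigma_j(W)\sigma_j(W')$. Both factors are negative for $j\in\mathcal J$, and both are nonnegative for $j\in\mathcal C$. Therefore $\pi_j\ge0$ on $\mathcal D$ and $\pi_j>0$ on $\mathcal J$.

Suppose that one witness is primal and the other dual. Their carriers coincide exactly for $j\in\mathcal D$, so the inner product of their vectors is $\sum_{j\in\mathcal D}\pi_j>0$. By (3), this inner product equals the negative number $\bar q_k$ of the dual witness, a contradiction.

Hence the witnesses are of the same kind, and their carriers differ exactly for $j\in\mathcal D$. If both are primal, the difference of the vectors lies in $V$. Its $j$th pair product is $-\pi_j$ for $j\in\mathcal D$ and zero otherwise. If both are dual, the sum lies in $V^\perp$. Its $j$th pair product is $\pi_j$ for $j\in\mathcal D$ and zero otherwise. In either case we have a certificate. ■

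**Lemma 4.2** *Let $M$ be arbitrary, and call Solve($\mathcal S$) at any witness. The call is finite and moves only indices of $\mathcal S$, each of which is outgoing when it is moved. It either stops the algorithm with a certificate or returns with $\mathcal O\cap\mathcal S=\emptyset$.*

**Proof.** We use induction on $|\mathcal S|$. For $\mathcal S=\emptyset$ the call returns at once. Every nested call of Solve is on a proper subset of $\mathcal S$, so the claim holds for these calls. A stop inside Move gives a certificate by Lemma 2.1.

It remains to check the moves and the returns, and to verify (5) at every test. Once (5) is verified, Lemma 4.1 shows that a test can stop the algorithm only with a certificate. Positions are compared by Lemma 3.2.

*Close($\mathcal S$).* Suppose that $|\mathcal O\cap\mathcal S|\le1$. If the intersection is empty, there is nothing to do. Otherwise it is $\{j\}$. Neither $W'$ nor the witness at the test has an outgoing index in $\mathcal S\setminus\{j\}$. Between them, $j$ was moved once and all other moves were in $\mathcal S\setminus\{j\}$. So (5) holds with $\mathcal J=\{j\}$ and $\mathcal C=\mathcal S\setminus\{j\}$. Since $j\in\mathcal O(W')$, passing the test means that $j\notin\mathcal O$. Then $\mathcal O\cap\mathcal S=\emptyset$.

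This covers the returns in Steps 1 and 2. If Step 3 is reached, then

$$\mathcal O(W_0)\cap\mathcal S=\{a,b\}. \tag{6}$$

*Step 3.* By (6), Move($a$) is allowed. At the test, (5) holds with $\mathcal J=\{a\}$ and $\mathcal C=\mathcal R\setminus\mathcal E$. If the test is passed, then $a\notin\mathcal O$, so $\mathcal O\cap\mathcal S\subseteq\mathcal E\cup\{b\}$. If $b\notin\mathcal O$, this leaves at most one index, and the argument for Close applies.

*Step 4.* Here $b\in\mathcal O$, so Move($b$) is allowed. Since $W_0$, each of $a$ and $b$ has been moved once, and all other moves were in $\mathcal R$. So (5) holds at the test with $\mathcal J=\{a,b\}$ and $\mathcal C=\mathcal R$. If the test is passed, then by (6) at most one of $a,b$ is outgoing. No index of $\mathcal R$ is outgoing. Thus either the call returns correctly, or $\mathcal O\cap\mathcal S=\{g\}$ with $g\in\{a,b\}$.

*Step 5.* Since $W'$, the index $g$ has been moved once. Since $W_0$, it has been moved twice and $h$ once. All other moves were in $\mathcal R$. So (5) holds with $\mathcal C=\mathcal R$ in both tests: for $W'$ with $\mathcal J=\{g\}$, and for $W_0$ with $\mathcal J=\{h\}$. We have $g\in\mathcal O(W')$ and $h\in\mathcal O(W_0)$. Passing both tests therefore gives $g,h\notin\mathcal O$, and so $\mathcal O\cap\mathcal S=\emptyset$. ■

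Define $p_0=1$, $p_1=2$, $p_2=4$ and, for $m\ge3$,

$$p_m=\max\{\,p_{m-1}+p_{m-2}+p_{m-3},\ \ 3p_{m-2}+p_{m-3}\,\}. \tag{7}$$

**Lemma 4.3** *For any $M$, a call Solve($\mathcal S$) with $|\mathcal S|=m$ makes at most $p_m-1$ moves. Moreover, $p_m\le\frac87\lambda^m$, where $\lambda=2\cos(\pi/9)$.*

**Proof.** For $m\le1$ the call makes at most $m$ moves. Let $m=2$, so that $\mathcal R=\mathcal E=\emptyset$. A call that ends in Step 1 or 2 makes at most two moves. If Close is called in Step 3, it makes no move, because $a,b\notin\mathcal O$. Steps 3, 4 and 5 make one move each. So there are at most three moves.

Let $m\ge3$. By induction, one move followed by a call of order $i<m$ takes at most $p_i$ moves. In particular, Close($\mathcal S$) takes at most $p_{m-1}$. A call that ends in Step 1, 2 or 3 therefore makes at most

$$(p_{m-2}-1)+p_{m-3}+p_{m-1}$$

moves. A call that reaches Step 4 does not invoke Close($\mathcal S$), and makes at most

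$$(p_{m-2}-1)+p_{m-3}+p_{m-2}+p_{m-2}$$

moves. Both numbers are at most $p_m-1$. A stop with a certificate only shortens the call.

The identity $2\cos3\theta=(2\cos\theta)^3-3(2\cos\theta)$ gives $\lambda^3=3\lambda+1$. Since $0<\lambda<2$, we also have $\lambda^2+\lambda+1\le3\lambda+1=\lambda^3$. Hence (7) preserves the bound $p_m\le\frac87\lambda^m$. The bound holds for $m=0,1,2$ because $\lambda>\frac74$ and $\lambda^2>\frac72$. ■

### 4.2 The number of pivots

**Theorem 1** *Let $M\in\mathbb R^{n\times n}$ be sufficient and let $\mathbf q\in\mathbb R^n$. From any complementary basis, the criss-cross algorithm of Figure 1 finds a solution of (1) or of (4) after fewer than*

$$\tfrac87\,\big(2\cos(\pi/9)\big)^n<\tfrac87\cdot1.88^n$$

*pivots. This holds for all choices of $a$, $b$ and $\mathcal E$. If the smallest available indices are chosen, the rule reads only signs in the current tableau. It then needs $O(n^2)$ elementary operations per move, and $O(n^2)$ bits of memory besides the tableau.*

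**Proof.** Since $M$ is sufficient, no certificate exists. By Lemma 4.2, Solve($\mathcal N$) returns with $\mathcal O=\emptyset$, and Lemma 3.1 gives the solution. By Lemma 3.2 the run is a criss-cross run, and Lemma 4.3 bounds its number of pivots.

The rule inspects the signs of $\bar{\mathbf q}$, of the selected row, and of one further entry in an exchange pivot. At most $n+1$ calls of Solve are active at any time. Each of them, together with its call of Close, stores a constant number of index sets and witnesses. A witness is stored as $\mathcal B$ or $(\mathcal B,k)$, with its outgoing set. This takes $O(n^2)$ bits in total.

A nested call of Solve starts either right after a move, or in Step 2 of a call that has just started. So between two consecutive moves only $O(n)$ calls start or return, at a cost of $O(n)$ operations each. ■

## 5 EP theorems and the linear complementarity problem

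Recognizing sufficient matrices is coNP-complete [14], so an algorithm should not rely on knowing that its input is sufficient. The EP theorem of [9] states that every rational instance has a polynomial size solution of (1), solution of (4), or certificate. The algorithms of [9, 4, 5] find one of these in finitely many pivots. Ours does so within the bound of Theorem 1.

**Theorem 2** *Let $M\in\mathbb Q^{n\times n}$ and $\mathbf q\in\mathbb Q^n$ be arbitrary. From any complementary basis, the algorithm of Figure 1 makes fewer than $\frac87\big(2\cos(\pi/9)\big)^n$ pivots and outputs one of the following:*

1. *a solution of (1);*
2. *a solution of (4);*
3. *a certificate that $M$ is not sufficient.*

*The size of the output is polynomial in the input length. If the smallest available indices are chosen, the memory used and the time per move are also polynomial in the input length.*

**Proof.** Lemmas 3.1, 3.2, 4.2 and 4.3 make no assumption on $M$. They give the three outcomes and the bound on the number of pivots.

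By Cramer's rule, every tableau entry is a quotient of two minors of $(-M\ \ I\ \ \mathbf q)$, and so has polynomial size. Each entry of the output arises from a bounded number of tableau entries by a bounded number of arithmetic operations; see Lemmas 2.1, 3.1 and 4.1. If a test stops the algorithm, the vector of the stored witness is recomputed from its basis by Gaussian elimination. The remaining work is counted as in Theorem 1. ■

## 6 Comparison with the s-monotone rules

The three **s**-monotone rules presented in [5] do not satisfy the bound of Theorem 1. Among the candidates, the minimal index rule takes the smallest index, LIFO takes the one moved most recently, and MOSV takes the one moved most often. The following example is Murty's [15], up to the order of the indices. We include the short proof to cover all three rules.

**Proposition 6.1** *Let $M$ be upper triangular, with $1$ on the diagonal and $2$ above it, and let $\mathbf q=(-1,\dots,-1)^T$. Starting from $\mathcal B=\emptyset$, the minimal index rule makes $2^n-1$ pivots. So do LIFO and MOSV when ties are broken by the smallest index.*

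**Proof.** All principal minors of $M$ equal $1$. Hence $M$ is sufficient and all pivots are diagonal. Back substitution gives

$$\bar q_i=-(-1)^{|\mathcal B\cap\{i,\dots,n\}|}.$$

A pivot on $k$ therefore changes exactly the signs of $\bar q_1,\dots,\bar q_k$. If $k$ is the smallest infeasible index, the pivot decreases $\sum_{i:\bar q_i<0}2^{i-1}$ by one. This sum runs from $2^n-1$ to $0$, which proves the first claim.

Consider this run, and let $k<j$. Row $k$ is infeasible at the start and after every move of $j$. In each case $k$ must move before any index $\ge j$ is selected. Thus $k$ has always moved at least as often as $j$. If $j$ has moved and is infeasible again, then an index larger than $j$ has moved since, so $k$ has moved more recently than $j$. By induction on the number of pivots, LIFO and MOSV always select the smallest infeasible index as well. ■

The ratio between this worst case and the bound of Theorem 1 is of order $(2/\lambda)^n$, and $2/\lambda>1.06$.

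## 7 Summary

For sufficient matrices, a deterministic index selection rule based only on signs makes the criss-cross method stop within $O(1.88^n)$ pivots, with polynomial work per pivot and without any nondegeneracy assumption. The same bound holds in EP form for arbitrary rational data. The proof combines one relation between pairs of tableaux with a recursion that follows only the pivots the method allows.

The bound remains exponential, and we do not claim that its base is optimal. We leave open whether a rule of this kind can reach the bound $O(1.61^n)$ that is known for $P$-matrices when jumps are allowed.

## References

[1] A. A. Akkeleş, L. Balogh and T. Illés, New variants of the criss-cross method for linearly constrained convex quadratic programming, *European Journal of Operational Research*, **157** (2004), 74–86.

[2] J. Baligács, Y. Disser and N. Mosis, Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748, 2026.

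[3] R. W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra and its Applications*, **114/115** (1989), 231–249.

[4] Z. Csizmadia and T. Illés, New criss-cross type algorithms for linear complementarity problems with sufficient matrices, *Optimization Methods & Software*, **21** (2006), 247–266.

[5] Z. Csizmadia, T. Illés and A. Nagy, The s-monotone index selection rule for criss-cross algorithms of linear complementarity problems, preprint, Optimization Online, 2013.

[6] M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[7] J. Foniok, K. Fukuda, B. Gärtner and H.-J. Lüthi, Pivoting in linear complementarity: two polynomial-time cases, *Discrete & Computational Geometry*, **42** (2009), 187–205.

[8] K. Fukuda, H.-J. Lüthi and M. Namiki, The existence of a short sequence of admissible pivots to an optimal basis in LP and LCP, *International Transactions in Operational Research*, **4** (1997), 273–284.

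[9] K. Fukuda, M. Namiki and A. Tamura, EP theorems and linear complementarity problems, *Discrete Applied Mathematics*, **84** (1998), 107–119.

[10] K. Fukuda and T. Terlaky, Linear complementarity and oriented matroids, *Journal of the Operations Research Society of Japan*, **35** (1992), 45–61.

[11] B. Gärtner, The Random-Facet simplex algorithm on combinatorial cubes, *Random Structures & Algorithms*, **20** (2002), 353–381.

[12] B. Gärtner and I. Schurr, Linear programming and unique sink orientations, *Proceedings of the 17th ACM-SIAM Symposium on Discrete Algorithms* (2006), 749–757.

[13] D. den Hertog, C. Roos and T. Terlaky, The linear complementarity problem, sufficient matrices, and the criss-cross method, *Linear Algebra and its Applications*, **187** (1993), 1–14.

[14] H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

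[15] K. G. Murty, Computational complexity of complementary pivot methods, *Mathematical Programming Study*, **7** (1978), 61–73.

[16] A. Stickney and L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Mathematics of Operations Research*, **3** (1978), 322–333.

[17] T. Szabó and E. Welzl, Unique sink orientations of cubes, *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science* (2001), 547–555.
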